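\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\argm}{\mathop{\rm argmin}\limits}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\bf OPTIMAL TAILS OF UNIVERSAL ADAPTIVE ESTIMATORS\\
IN THREE PROBLEMS OF NONPARAMETRIC STATISTICS.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} We determine how fast the probability of a large $L_2$ error of an adaptive estimator can decrease, for regression with Weibull-type errors, for a distribution density, and for the spectral density of a Gaussian stationary sequence. One projection estimator attains the optimal exponent in all three problems, with leading constant arbitrarily close to one and no smoothness conditions. Matching lower bounds hold for every adaptive estimator. In the density problem we also find the exact constant in the exponent.

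\section{Introduction.}

Ostrovsky and Sirota (2004), cited below as [OS], proposed one rule for choosing the number of harmonics in regression (R), density estimation (D) and spectral estimation (S). Their main theorems R.3(q), D and S bound the probability that the squared error exceeds $u$ times the optimal risk. They assume two regularity conditions $(\gamma1)$ and $(v)$ on the Fourier coefficients, and smoothness $\beta>1/2$ in problem R.

Much more is now known about upper bounds, mainly for criteria of the type of Mallows (1973); see Polyak and Tsybakov (1990) and Birg\'e and Massart (1997, 2001). Baraud (2000) treats regression errors with finitely many moments. Baraud (2010) treats errors with exponential moments, choosing among at most about $\sqrt n/\log n$ harmonics. Comte (2001) treats bounded spectral densities. Lerasle (2012) obtains leading constant $1+o(1)$ in problem D, also for unbounded densities. For a bounded density his Proposition 2.1 leads to an exponent of order $\min(nt,\sqrt n)$ at a level $t\le1$ of the squared error. The rule of [OS] is a form of the quasi-optimality criterion, analysed by Bauer and Rei\ss\ (2008).

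Lower bounds for deviations, such as those of Bellec (2017) and of Ma, Verchand and Samworth (2024), concern the worst case over a class. To our knowledge the best tail that an adaptive estimator can have at a given function has not been determined in these problems.

{\bf We find this tail in all three problems. It is attained by a single estimator, without the conditions $(\gamma1)$ and $(v)$, and no adaptive estimator improves it. In problem D the result is exact up to a factor $1+o(1)$ in the exponent.}

For unit noise level, optimal risk $A$ and a level $t\le1$, the exponents are as follows, up to constants.
\begin{center}
\begin{tabular}{l|l|l}
Problem & Exponent in [OS], at most & Optimal exponent\\ \hline
R, $0<q\le1$ & $(nt)^{q/(2q+4)}/|\log A|$ & $\min(nt,\ n^{q/2})$\\
R, $1\le q\le2$ & $(nt)^{q/(2q+4)}/|\log A|$ & $\min(nt,\ n^{q/2}t^{q-1})$\\
D & $\sqrt{nt}/|\log A|$ & $\sqrt n\,\log(1+t\sqrt n)$\\
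S & $\sqrt{nt}/|\log A|$ & $\min(nt,\ \sqrt n)$
\end{tabular}
\end{center}
(The display in Theorem R.3(q) of [OS] has an unbalanced bracket; we quote the form given by its proof.) Thus for $q<2$, and in problems D and S, adaptation is incompatible with the Gaussian exponent $nt$ once $t\gg n^{-1/2}$. The reason is that an adaptive estimator must react to a narrow peak, and the noise can imitate one.

Narrow peaks were used by Birg\'e (2014) to bound the expected $L_2$ risk from below. A similar obstruction to Gaussian tails in estimating a mean is due to Devroye, Lerasle, Lugosi and Oliveira (2016). The mechanism behind our exact constant, a single cluster of sample points, is analogous to the one found by Chatterjee and Harel (2020) for random geometric graphs. We do not treat the power-level theorems R.1 and R.2 of [OS].

\section{Problem statement. Denotations. Conditions.}

Put $M=[n/3]$. In problems R and D let $\varphi_1=1$, $\varphi_{2l}=\sqrt2\cos2\pi lx$, $\varphi_{2l+1}=\sqrt2\sin2\pi lx$, $l\ge1$.

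\head{R. Regression.} We observe $y_i=f(x_i)+\xi_i$, $x_i=i/n$, $i\le n$. The errors are independent, identically distributed and centered, with variance $\sigma^2>0$, and
$$(Rq):\qquad \PP(|\xi_i|>x)\le2\exp(-(x/Q)^q),\quad x>0,$$
for some $q\in(0,2]$. A larger $q$ implies this condition with $q=2$. Since $f$ is arbitrary, we use the norm $\|g\|^2=n^{-1}\sum_ig(x_i)^2$, in which $\varphi_1,\dots,\varphi_{2M}$ are orthonormal. For the integral norm see Remark 2. Put $\hat c_j=n^{-1}\sum_iy_i\varphi_j(x_i)$ and $\Delta=\sigma^2$.

\head{D. Distribution density.} The variables $\xi_1,\dots,\xi_n$ are independent with density $f\in L_2[0,1]$. Put $\hat c_j=n^{-1}\sum_i\varphi_j(\xi_i)$ and $\Delta=1$.

\head{S. Spectral density.} We observe $n$ terms of a centered Gaussian stationary sequence with covariances $r_k=\int_0^1f(x)\cos2\pi kx\,dx$. Here $f(x)=f(1-x)$ and $0\ne f\in L_2[0,1]$. The basis is $\varphi_1=1$, $\varphi_{k+1}=\sqrt2\cos2\pi kx$. Put
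$$\hat r_k=\frac1{\sqrt{n(n-k)}}\sum_{i=1}^{n-k}\xi_i\xi_{i+k},\qquad \hat c_1=\hat r_0,\qquad \hat c_{k+1}=\sqrt2\,\hat r_k,\qquad\Delta=2\|f\|^2 .$$
This normalization differs from that of [OS]. It makes the variances nearly equal at all lags.

\medskip
In each problem let $c_j=\langle f,\varphi_j\rangle$, $\Pi_Nf=\sum_{j\le N}c_j\varphi_j$ and $\rho(N)=\rho(f,N)=\|f-\Pi_Nf\|^2$. Set
$$A(n,N)=\rho(N)+\Delta N/n,\qquad B(n,N)=\rho(N)-\rho(2N)+\Delta N/n .$$
Let $A(n)=A(n;f)$ and $B(n)$ be the minima over $1\le N\le M$, and let $N^0$ minimize $A(n,N)$.

The basic functional of [OS] is $\tau(N)=\sum_{N<j\le2N}\hat c_j^2$. Their estimator, which we denote by $f^*$, is $\sum_{j\le N}\hat c_j\varphi_j$ with $N\le M$ minimizing $\tau(N)$. We use Mallows' criterion, with the noise level read off from the last block:
\begin{equation}\label{est}
N(n)=\argm_{1\le N\le M}\Big\{\frac{2N}M\tau(M)-\sum_{j\le N}\hat c_j^2\Big\},\qquad \hat f=\sum_{j\le N(n)}\hat c_j\varphi_j .
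\end{equation}
The formula is the same in the three problems and has no tuning parameter.

For $s\ge1/n$, and with $\alpha=\min(q/2,1-q/2)$, define
\begin{align*}
\Phi_R(s)&=\min\{ns,\ (ns)^{q/2}(s\wedge1)^{-\alpha}\},\\
\Phi_D(s)&=\sqrt{n(s\vee1)}\,\log(1+s\sqrt n),\\
\Phi_S(s)&=\min\{ns,\ \sqrt{n(s\vee1)}\}.
\end{align*}
We write $\Phi$ for the function that belongs to the problem at hand. These functions are nondecreasing, $\Phi_R(s)\ge(ns)^{q/2}$, and $\Phi_D(s),\Phi_S(s)\ge\sqrt{ns}\,\log2$.

\head{Definition.} For a given $n$, an estimator $\tilde f$ is {\it $K$-adaptive}, $K\ge1$, if
$$\PP_g\big(\|\tilde f-g\|^2\le KA(n;g)\big)\ge1/2$$
for every function $g$ of the problem with $A(n;g)\le\Delta(g)/K$. In problem R the law of the errors is kept fixed.

\medskip
For example, any estimator whose risk is at most $KA(n;g)/2$ for all $g$ is $K$-adaptive. For the lower bound in problem R we need errors with a density $p$ whose shifts satisfy, in Kullback--Leibler divergence,
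$$(Rq'):\qquad {\rm KL}\big(p(\cdot-b),p\big)\le C_0\min(b^2,|b|^q),\quad b\in{\mathbb R}.$$
Both $(Rq)$ and $(Rq')$ hold for the Gaussian law ($q=2$), the Laplace law ($q=1$), and for $p\propto\exp(-(1+x^2)^{q/2})$ with any $q\in(0,2]$.

The letters $c,C$ denote positive constants which may change from line to line.

\section{Formulation of the main results.}

Put $\PP_f(u)=\PP(\|\hat f-f\|^2>uA(n))$.

\head{Theorem 1 (R, D, S; upper bounds).} {\it Assume $(Rq)$ in problem R, and let $f$ be bounded in problems D and S. For each $\varepsilon\in(0,1)$ there are $a_0,c,C>0$ such that, if $A(n)\le a_0\Delta$, then
\begin{equation}\label{up}
\PP_f(u)\le C\exp\{-c\,\Phi(uA(n)/\Delta)\},\qquad u\ge1+\varepsilon,
\end{equation}
\begin{equation}\label{two}
\PP\big(\big|\,\|\hat f-f\|^2/A(n)-1\big|>\varepsilon\big)\le C\exp\{-c\,\Phi(A(n)/\Delta)\}.
\end{equation}
Besides $\varepsilon$, the constants depend only on $q$ and $Q/\sigma$ in R, on a bound for $\|f\|_\infty$ in D, and on a bound for $\|f\|_\infty/\|f\|$ in S.

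If in addition
\begin{equation}\label{gam}
\rho(2N)\le\gamma\rho(N)\quad\mbox{for all }N\le M,\qquad\gamma<1,
\end{equation}
then, with constants depending also on $\gamma$, the estimator of {\rm[OS]} satisfies}
\begin{equation}\label{os}
\PP\big(\|f^*-f\|^2>uB(n)\big)\le C\exp\{-c\,\Phi(uB(n)/\Delta)\},\qquad u\ge\frac{1+\varepsilon}{1-\gamma}.
\end{equation}

Condition (\ref{gam}) is $(\gamma1)$ imposed at small $N$ as well. We need this for $f^*$ because one empty block $N<j\le2N$ makes $\tau(N)$ of order $1/n$.

The next theorem covers unbounded $f$. Its main use here is to show that $\hat f$ belongs to the classes of estimators for which we prove lower bounds. Put
$$\omega=\frac{\|\Pi_{N^0}f\|_\infty}{nA(n)}\ \mbox{ in problem D},\qquad \omega=\frac{\|\Pi_{N^0}f\|_\infty}{\sqrt{nA(n)}}\ \mbox{ in problem S}.$$
Since $\Delta N^0\le nA(n)$, we always have $\omega\le2$.

\head{Theorem 2 (D, S).} {\it For every $f\in L_2$, inequalities (\ref{up}) and (\ref{two}) hold with $\Phi(uA(n)/\Delta)$ replaced by
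$$\min\big\{u/\omega,\ \sqrt{u\vee(\Delta/A(n))}\big\},$$
where $u=1$ in (\ref{two}). The constants depend on $\varepsilon$ only.}

\medskip
By Theorems 1 and 2, $\hat f$ is $K$-adaptive for all $K\ge K_0$. The constant $K_0$ is absolute in D and S, and depends only on $q$ and $Q/\sigma$ in R.

\head{Theorem 3 (R, D, S; lower bounds).} {\it Assume $(Rq')$ in problem R, and $0<\sup f\le H\inf f$ in problems D and S. There are $c,C>0$, depending only on $K$ and on the law of the errors or on $H$, with the following property. Let $A(n)\le c\Delta$ and $u\ge C$, and in problem D let $uA(n)\le cn$. Then every $K$-adaptive estimator satisfies}
$$\PP\big(\|\tilde f-f\|^2>uA(n)\big)\ge\exp\{-C\,\Phi(uA(n)/\Delta)\}.$$

So (\ref{up}) cannot be improved at any such $f$, even by an estimator designed for that $f$ and that $u$.

In problem D, call a sequence of estimators $\tilde f_n$ {\it efficient} if
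$$\PP_{g_n}\big(\|\tilde f_n-g_n\|^2>(1+\varepsilon)A(n;g_n)\big)\to0$$
for all $\varepsilon>0$ and all densities $g_n$ with $\sup_n\|g_n\|<\infty$, $A(n;g_n)\to0$ and $nA(n;g_n)\to\infty$.

\head{Theorem 4 (D; the exact constant).} {\it Let $0<\inf f\le\sup f<\infty$. Let $t_n\to0$, $t_n\sqrt n\to\infty$ and $A(n)=o(t_n)$. Then $\hat f$ is efficient and
$$\PP\big(\|\hat f-f\|^2>t_n\big)=\exp\big\{-(1+o(1))\sqrt n\,\log(t_n\sqrt n)\big\}.$$
For every efficient sequence of estimators the same relation holds with the sign $\ge$.}

\head{Remark 1.} The obstruction does not come from the oracle form of our definition. In problems D and S fix $\beta,R>0$, put $t_n=n^{-2\beta/(2\beta+1)}$, and let
$${\cal F}(R)=\{g:\ \|g\|\le R,\ \ \rho(g,N)\le R^2N^{-2\beta}\ \mbox{for all }N\}.$$
Suppose only that the risk of $\tilde f_n$ on ${\cal F}(R)$ is at most $Kt_n$, as it is for estimators asymptotically optimal in the sense of [OS]. Then at every $f\in{\cal F}(R/2)$ bounded away from $0$ and $\infty$, and for large $n$,
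$$\PP(\|\tilde f_n-f\|^2>2Kt_n)\ge\exp\{-C\Phi(t_n)\}.$$
This is proved together with Theorem 3. For $\beta<1/2$ it excludes Gaussian tails.

\head{Remark 2.} In problem R let $f$ be continuous and periodic, with Fourier tails $O(N^{-2\beta})$ in the squared integral norm, $\beta>1/2$. A polynomial of degree at most $2^in$ has discrete norm at most $C2^{i/2}$ times its integral norm. Summing over dyadic blocks, the remainder of the Fourier series after $2M$ terms is $O(n^{-\beta})$ in both norms. The two norms agree on the span of $\varphi_1,\dots,\varphi_{2M}$. So the two norms of $\hat f-f$ differ by $O(n^{-\beta})=o(\sqrt{A(n)})$, and (\ref{up}), (\ref{two}) hold in the integral norm for large $n$.

\head{Remark 3.} Under the conditions of (\ref{two}), if $f$ is fixed, $A(n)\to0$ and $nA(n)/\log n\to\infty$, then $\|\hat f-f\|^2/A(n)\to1$ with probability one, by the Borel--Cantelli lemma.

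\section{Auxiliary results.}

We collect the known inequalities that will be used. We write $|\zeta|_p=\EE^{1/p}|\zeta|^p$, and $|g|$ for the Euclidean norm of a vector.

\head{(a)} Let $\zeta_i$ be independent and centered, with $\PP(|\zeta_i|>x)\le2\exp(-(x/Q)^q)$, $q\le2$. Put $q'=q/(q-1)$ if $q>1$, and $q'=\infty$ otherwise. Then for $p\ge2$
$$\Big|\sum w_i\zeta_i\Big|_p\le C(q)\,Q\big(\sqrt p\,|w|+p^{1/q}\|w\|_{\ell_{q'}}\big).$$
See Gluskin and Kwapie\'n (1995), Hitczenko, Montgomery-Smith and Oleszkiewicz (1997), and Theorem 3.1 of Kuchibhotla and Chakrabortty (2022).

\head{(b)} Let $\zeta_i$ be independent and centered, $|\zeta_i|\le b$, $\sum\EE\zeta_i^2\le v$. Then for $p\ge2$ and $\ell\ge1$
$$\Big|\sum\zeta_i\Big|_p\le C\big(\sqrt{pve^\ell}+pb/\ell\big).$$
This form of Bennett's inequality follows from $\log\EE\exp(\pm\lambda\sum\zeta_i)\le\lambda^2ve^{\lambda b}/2$ with $\lambda=\min(\sqrt{p/(ve^\ell)},\ell/b)$.

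\head{(c)} (Freedman, 1975.) For martingale differences with $|\zeta_i|\le b$,
$$\PP\Big(\Big|\sum\zeta_i\Big|\ge x,\ \sum\EE_{i-1}\zeta_i^2\le v\Big)\le2\min\Big\{\Big(\frac{ev}{bx}\Big)^{x/b},\ \exp\Big(-\frac{x^2}{2(v+bx)}\Big)\Big\}.$$
A binomial variable with mean $\mu$ is at least $x$ with probability at most $(e\mu/x)^x$.

\head{(d)} If $Z$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\PP(|Z-\EE Z|>x)\le2\exp(-x^2/(2\Lambda^2))$. See Boucheron, Lugosi and Massart (2013).

\head{(e)} If $\PP'(E)\ge1/2$, then $\PP(E)\ge\frac14\exp(-2\,{\rm KL}(\PP',\PP))$. Indeed, ${\rm KL}(\PP',\PP)\ge\PP'(E)\log(1/\PP(E))-\log2$.

\section{Proofs.}

We first reduce Theorems 1 and 2 to one inequality for the noise, and verify it for R, D and S in turn. The lower bounds and the exact constant follow.

After rescaling the data we may assume $\Delta=1$. Write $A=A(n)$, so that $1\le N^0\le nA$ and $\rho(N^0)\le A$. Put
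$$\eta_j=\hat c_j-c_j,\qquad V(N)=\sum_{j\le N}\eta_j^2,\qquad W(N)=\sum_{j\le N}c_j\eta_j-\sum_{j\le N^0}c_j\eta_j .$$
The squared error of the projection estimator with $N$ terms is $\rho(N)+V(N)$.

Call a nondecreasing function $\Phi$ on $[A,\infty)$ {\it admissible} if the following two conditions hold, with constants uniform in $n$ and $f$.

(i) $\Phi(s)\ge c_0(s/A)^{c_0}$ for some $c_0>0$.

(ii) For each $\theta\in(0,1)$ there are $a_0,c,C$ such that, if $A\le a_0$, then
$$\PP(|V(N)-N/n|>\theta s)+\PP\Big(\Big|\sum_{j\le N}g_j\eta_j\Big|>\theta s\Big)\le Ce^{-c\Phi(s)}$$
whenever $s\ge A$, $N\le\min(2M,ns)$, $g\in{\mathbb R}^N$ and $|g|^2\le s$.

In (ii) we have $N\le n(s\wedge1)$. Since $C$ may be enlarged, it suffices to check (ii) when $\Phi(s)$ is large. Condition (i) holds for $\Phi_R,\Phi_D,\Phi_S$ because $A\ge1/n$. It also holds for the exponent of Theorem 2, which is
$$\Phi_2(s)=\min\big\{s/(A\omega),\ \sqrt{(s\vee1)/A}\big\}.$$

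\head{Lemma 1.} {\it Let $\Phi$ be admissible and $\kappa\in(0,1)$. There are $a_0,c,C$ such that, for $A\le a_0$ and $t\ge A$, with probability at least $1-Ce^{-c\Phi(t)}$,}
\begin{equation}\label{good}
|V(N)-N/n|+|W(N)|\le\kappa\,(A(n,N)+t)\quad\mbox{\it for all }N\le2M .
\end{equation}

{\bf Proof.} Take the grid $K_0=0$, $K_{i+1}=\min(2M,\ K_i+\lceil\theta(K_i+nt)\rceil)$, stopped at $2M$. At each grid point $K\ge1$ apply (ii) twice: to $V(K)$ with $s=t+K/n$, and to $W(K)$ with $s=t+A(n,K)$. The second application is allowed because $W(K)$ involves only indices up to $\max(K,N^0)\le ns$, and its coefficient vector has squared norm $|\rho(K)-\rho(N^0)|\le s$.

We have $t+K_i/n\ge(1+\theta)^{i-1}t$. By (i),
$$\Phi(t+K_i/n)\ge\tfrac12\Phi(t)+\tfrac12c_0(1+\theta)^{c_0(i-1)} .$$
So the exceptional probabilities add up to at most $Ce^{-c\Phi(t)}$.

Now let $K<N<K'$ for consecutive grid points $K,K'$, and put $s=t+A(n,N)$. Since $K'-K\ge2$, we have $(K'-K)/n\le2\theta(t+K/n)\le2\theta s$. Outside the exceptional event it follows that $V(K')-V(K)\le C\theta s$, and by monotonicity $|V(N)-N/n|\le C\theta s$. Also $|W(K')|\le C\theta s$, and
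$$|W(K')-W(N)|\le\sqrt{\rho(N)\,(V(K')-V(K))}\le C\sqrt\theta\,s .$$
It remains to take $\theta$ small. $\Box$

\head{Proof of Theorems 1 and 2, given admissibility.} Work on the event (\ref{good}), with $\kappa$ small and $A\le\kappa$. For $N\le2M$,
\begin{equation}\label{exp}
\sum_{j\le N}\hat c_j^2=Z-\rho(N)+N/n+O\big(\kappa(A(n,N)+t)\big),
\end{equation}
where $Z=\|f\|^2+2\sum_{j\le N^0}c_j\eta_j$ does not depend on $N$. Hence for $N\le M$
\begin{equation}\label{tau}
\tau(N)=B(n,N)+O\big(\kappa(A(n,N)+t)\big).
\end{equation}
Since $\rho(M)\le A\le\kappa$, this gives $\tau(M)=M/n+O(\kappa(1+t))$. As $M\ge n/5$, we obtain
\begin{equation}\label{lev}
N\tau(M)/M=N/n+O\big(\kappa(N/n+t)\big),\qquad N\le M .
\end{equation}
So the criterion in (\ref{est}) equals $A(n,N)-Z+O(\kappa(A(n,N)+t))$. Comparing $N(n)$ with $N^0$ and using $A\le t$, we find
\begin{equation}\label{fin}
A(n,N(n))=A+O(\kappa t),\qquad\|\hat f-f\|^2=A+O(\kappa t).
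\end{equation}
The choice $t=uA$ gives (\ref{up}), because $A\le t/(1+\varepsilon)$. The choice $t=A$ gives (\ref{two}).

Under (\ref{gam}) we have $A(n,N)\le B(n,N)/(1-\gamma)$. Take $t=uB(n)\ge A$. By (\ref{tau}), the minimizer $N^*$ of $\tau$ satisfies $B(n,N^*)\le B(n)+O(\kappa t)$. Hence, for small $\kappa$,
$$\|f^*-f\|^2\le B(n)/(1-\gamma)+O(\kappa t)\le t .$$
This is (\ref{os}). $\Box$

\medskip
In problems R and D the noise is a sum of independent vectors. The next lemma uses the standard decoupling argument, as in Rudelson and Vershynin (2013).

\head{Lemma 2.} {\it Let $\eta=\sum_iX_i$ be a sum of independent centered random vectors, and $V=|\eta|^2$. For $p\ge2$ suppose that
$$\sigma_p=\sup_{|g|=1}|\langle g,\eta\rangle|_p\quad\mbox{and}\quad d_p=\Big|\sum_i(|X_i|^2-\EE|X_i|^2)\Big|_p$$
are finite. Then $|V-\EE V|_p\le2d_p+8\sigma_p\sqrt{\EE V}+16\sigma_p^2$.}

{\bf Proof.} Let $I$ be a uniformly chosen set of indices and $\eta_I=\sum_{i\in I}X_i$. Then $\sum_{i\ne l}\langle X_i,X_l\rangle$ is the average of $4\langle\eta_I,\eta_{I^c}\rangle$ over $I$. By Jensen's inequality, dropping summands increases neither $\sigma_p$ nor $\EE|\eta|^p$. Conditioning on $\eta_{I^c}$ therefore gives $|\langle\eta_I,\eta_{I^c}\rangle|_p\le\sigma_p|V|_p^{1/2}$. So $m=|V-\EE V|_p$ satisfies
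$$m\le d_p+4\sigma_p\sqrt{\EE V+m}\le d_p+4\sigma_p\sqrt{\EE V}+8\sigma_p^2+m/2.\quad\Box$$

Apply this to $\eta=(\eta_j)_{j\le N}$. By Markov's inequality with $p$ a small multiple of $\Phi(s)$, condition (ii) follows once we know that
\begin{equation}\label{suf}
\sigma_p^2+d_p+|\EE V(N)-N/n|\le Cs\sqrt{p/\Phi(s)},\qquad2\le p\le\Phi(s).
\end{equation}
For a unit vector $g\in{\mathbb R}^N$ write $g(x)=\sum_jg_j\varphi_j(x)$. Then $\|g\|=1$ and $\|g\|_\infty\le\sqrt{2N}$.

\head{Lemma 3.} {\it In problem R the function $\Phi_R$ is admissible.}

{\bf Proof.} Here $X_i=n^{-1}\xi_i(\varphi_j(x_i))_{j\le N}$ and $\EE V(N)=N/n$. The weights $w_i=g(x_i)/n$ satisfy $|w|=n^{-1/2}$ and $\max|w_i|\le\sqrt{2N}/n$. By interpolation, $\|w\|_{\ell_{q'}}\le Cn^{-1/2}(s\wedge1)^{\alpha/q}$. So (a) gives
$$\frac{\sigma_p}{\sqrt s}\le C\Big(\sqrt{\frac p{ns}}+\frac{p^{1/q}(s\wedge1)^{\alpha/q}}{\sqrt{ns}}\Big)\le C\Big(\Big(\frac p{\Phi_R(s)}\Big)^{1/2}+\Big(\frac p{\Phi_R(s)}\Big)^{1/q}\Big).$$
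The diagonal term is a sum of the variables $\xi_i^2-1$ with weights at most $2N/n^2$. By (a) with exponent $q/2$,
$$\frac{d_p}s\le C\,\frac{\sqrt{pn}+p^{2/q}}{n(s\vee1)} .$$
Since $\Phi_R(s)\le(n(s\vee1))^{q/2}$, (\ref{suf}) follows. $\Box$

\head{Lemma 4.} {\it In problem D the function $\Phi_2$ is admissible. For bounded $f$ so is $\Phi_D$.}

{\bf Proof.} Take $H=\|\Pi_{N^0}f\|_\infty$ in the first case and $H=\|f\|_\infty$ in the second. In both cases $H\ge1$ and $e_H:=\|(f-H)_+\|\le\sqrt A\le1$. From $\|f\|^2\le H+e_H\|f\|$ we get $\|f\|^2\le3H$.

Here $X_i=n^{-1}(\varphi_j(\xi_i)-c_j)_{j\le N}$. Since $|\sum_{j\le N}\varphi_j^2-N|\le1$, we have $n^2|X_i|^2=N+O(H+\sqrt{NH})$ for every value of $\xi_i$. Hence
$$d_p+|\EE V(N)-N/n|\le Cs\Big(\frac H{ns}+\sqrt{\frac H{ns}}\Big).$$
Next, $\int g^2f\le H+e_H\sqrt{2N}$. So (b) gives, for any $\ell\ge1$,
\begin{equation}\label{sig}
\frac{\sigma_p^2}s\le C\Big(\frac{pe^\ell(H+e_H\sqrt N)}{ns}+\frac{p^2}{\ell^2\,n(s\vee1)}\Big).
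\end{equation}

In the first case take $\ell=1$. We have $\Phi_2(s)\le\min\{ns/H,\sqrt{n(s\vee1)}\}$ and $e_H\sqrt N/(ns)\le(n(s\vee1))^{-1/2}$. This gives (\ref{suf}).

In the second case $e_H=0$. Put $z=s\sqrt n$ and $\ell=1+\frac14\log(1+z)$. Then $\Phi_D(s)\le4\ell\sqrt{n(s\vee1)}$. Moreover
$$e^\ell\log(1+z)\le C\min(z,\sqrt z)\le Cns/\sqrt{n(s\vee1)},$$
that is, $e^\ell\Phi_D(s)\le Cns$. Again (\ref{suf}) follows. $\Box$

\medskip
In problem S the functional $V(N)$ has degree four in the observations. We show that a fourth root of it is a Lipschitz function.

\head{Lemma 5.} {\it In problem S the function $\Phi_2$ is admissible. For bounded $f$ so is $\Phi_S$.}

{\bf Proof.} Now $\sum_{h\in{\mathbb Z}}r_h^2=\|f\|^2=1/2$. Let $\Gamma$ be the covariance matrix of $\xi=(\xi_1,\dots,\xi_n)$. Suppose that $\|(f-H)_+\|^2\le A$ and $G\ge\max(H,\|\Gamma\|)$. For small $A$ this forces $H\ge1/2$. We prove (ii) for
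$$\Psi=\min\big\{ns/(GH),\ \sqrt{n(s\vee1)}/G\big\}.$$
This is enough. For bounded $f$ take $G=H=\|f\|_\infty$; then $\Psi\ge c\Phi_S(s)$. For general $f$ take $H=\|\Pi_{N^0}f\|_\infty\le\sqrt{nA}$. Splitting $f=f_0+(f-H)_+$ with $f_0=\min(f,H)$ gives $\|\Gamma\|\le H+\sqrt{2nA}$. So $G=3\sqrt{nA}$ is allowed, and then $\Psi=\Phi_2(s)/3$.

{\it The mean.} Let $b=\EE\eta$ and $\eta^\circ=\eta-b$, both in ${\mathbb R}^N$. Since $\EE\hat r_k=r_k\sqrt{1-k/n}$, splitting the sum at $N^0$ gives
$$|b|^2\le\sum_{|k|<N}r_k^2(k/n)^2\le A^2/2+A(N/n)^2\le2As .$$
By the formula for fourth Gaussian moments,
$$n\,{\rm Var}\,\hat r_k=\sum_h\Big(1-\frac{|h|}{n-k}\Big)_+(r_h^2+r_{h+k}r_{h-k}).$$
Put $m_h=\min(1,|h|/n)$. As $k\le2n/3$, the weight differs from $1$ by at most $3m_h$, and $m_h\le m_{h+k}+m_{h-k}$. Also $\sum_hm_h^2r_h^2\le2A$. By the Cauchy--Schwarz inequality,
$$n\,{\rm Var}\,\hat r_k=\tfrac12+\int_0^1f^2(x)\cos4\pi kx\,dx+O(\sqrt A).$$
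Replacing $f^2$ by $ff_0$ costs another $O(\sqrt A)$. By Bessel's inequality, the absolute values of the resulting integrals have sum at most $CH\sqrt N$ over $|k|<N$. Since $\EE|\eta^\circ|^2=\sum_{|k|<N}{\rm Var}\,\hat r_{|k|}$, we obtain
\begin{equation}\label{mean}
\big|\EE|\eta^\circ|^2-N/n\big|\le C(H\sqrt N+N\sqrt A)/n\le Cs(\Psi^{-1/2}+\sqrt A).
\end{equation}

{\it The gradient.} For $v\in{\mathbb R}^N$ we have $\sum_jv_j\hat c_j=n^{-1}\langle\xi,T_v\xi\rangle$. Here $T_v$ is a symmetric Toeplitz matrix whose entries $t_k$ vanish for $|k|\ge N$ and satisfy $\sum_kt_k^2\le3|v|^2$. Extend $\xi$ by zero to ${\mathbb Z}$, and split $(t_k)$ into the parts $k\ge0$ and $k<0$. This gives
$$|T_v\xi|^2\le6n|v|^2\,\|{\cal R}\|,$$
where ${\cal R}$ is the $N\times N$ Toeplitz matrix with entries $\sqrt{1-k/n}\,\hat r_k$ at lag $k$.

The entries of $\EE{\cal R}$ are the Fourier coefficients of a Fej\'er mean of $f$. The part due to $f_0$ has norm at most $H$. We bound the other part, and also ${\cal R}-\EE{\cal R}$, by the sum of absolute values over lags:
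$$\|{\cal R}\|\le H+\sqrt{2NA}+\sqrt{2N}\,|\eta^\circ| .$$
Fix $g$ with $|g|^2\le s$, and put $v=g+\eta^\circ$ and $Y=1+|v|^2/s$. Write $\xi=\Gamma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Then $\nabla_\zeta Y=4(ns)^{-1}\Gamma^{1/2}T_v\xi$. Since $|\eta^\circ|\le2\sqrt{sY}$,
$$|\nabla Y|^2\le\frac{CGY}{ns}\big(H+\sqrt{NsY}\big)\le\frac{CY^{3/2}}\Psi .$$
So $Y^{1/4}$ is $C\Psi^{-1/2}$-Lipschitz.

{\it Conclusion.} By (d), $|(\EE Y)^{1/4}-\EE Y^{1/4}|\le|Y^{1/4}-\EE Y^{1/4}|_4\le C\Psi^{-1/2}$. By (\ref{mean}), $\EE Y\le4$ when $\Psi$ is large and $A$ is small. Hence (d) gives
$$\PP(|Y-\EE Y|>\theta)\le Ce^{-c\Psi},$$
with constants depending on $\theta$. The choice $g=b$ controls $V(N)$. Subtracting the case $g=0$ from the case of a general $g$ controls $\langle g,\eta^\circ\rangle$. Finally $|\langle g,b\rangle|\le s\sqrt{2A}$. This proves (ii). $\Box$

\medskip
Theorems 1 and 2 are proved. We turn to the lower bounds.

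\head{Proof of Theorem 3.} Put $t=uA$. Let $m=\lceil1/q\rceil$ in problem R, and $m=1$ otherwise. Let $L=[\delta n(t\wedge1)]$, where $\delta$ is a small constant. Once $\delta$ is fixed, $L$ is large, because $n(t\wedge1)\ge\min(u,n)$ and $n\ge1/A$. Define
$$k(x)=\Big(\frac{\sin\pi Lx}{L\sin\pi x}\Big)^{2m}.$$
This is an even polynomial in the span of $\varphi_1,\dots,\varphi_{2mL}$. For $|x|\le1/2$ we have $k(x)\le\min(1,(2L|x|)^{-2m})$, and $k(x)\ge c$ for $|x|\le1/(2L)$. So for $r\ge1/m$ the mean of $k^r$, over $[0,1]$ or over the points $x_i$, is of order $1/L$.

In problems R and S put $g=f+bk$ with $b>0$. In problem D put $g=(1-w)f+w\psi$ with $\psi=k/\int k$. Choose $b$ or $w$ so that $\|g-f\|^2=9t$. Then
$$b\asymp\sqrt{tL},\qquad w\asymp\sqrt{t/L}\asymp\sqrt{(t\vee1)/n}.$$
In problem D we have $w\le1$ because $t\le cn$.

We have $\Delta(g)=1$ in R and D, and $1\le\Delta(g)\le C(1+t)$ in S. Using $\max(N^0,2mL)\le M$ harmonics,
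$$A(n;g)\le\Delta(g)\big(A+2m\delta(t\wedge1)\big),\qquad A=(t\wedge1)\max(A,1/u).$$
Choose $\delta$ small, and then $A$ and $1/u$ small. Then $A(n;g)\le\min(\Delta(g),t)/K$. So the event $\|\tilde f-g\|^2\le t$ has $\PP_g$-probability at least $1/2$, and on it $\|\tilde f-f\|^2\ge4t$. By (e) it remains to show that ${\cal K}={\rm KL}(\PP_g,\PP_f)\le C\Phi(t)$. The factor $1/4$ in (e) is absorbed, because $\Phi(t)\ge\log2$.

{\it Problem R.} By $(Rq')$,
$${\cal K}\le C\min\{nt,\ nb^q/L\}\le C\min\{nt,\ (nt)^{q/2}(t\wedge1)^{q/2-1}\}.$$
This is $C\Phi_R(t)$ unless $q<1$ and $t<1$. In that case we also use the result at the level $1$. It gives $\PP(\|\tilde f-f\|^2>t)\ge\PP(\|\tilde f-f\|^2>1)\ge\exp(-Cn^{q/2})$, as required.

{\it Problem D.} First, ${\cal K}\le n\int(g-f)^2/f\le Cnt$. Second, $g/f\le1+w\psi/f$ and $\psi\le L$, so
$${\cal K}\le n\int(f+w\psi)\log(1+w\psi/f)\le nw\big(1+\log(1+HwL)\big).$$
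Since $wL\le Ct\sqrt n$, the smaller of the two bounds is at most $C\Phi_D(t)$.

{\it Problem S.} Let $\Gamma_1$ be the Toeplitz matrix of $bk$, and let $\lambda_i\ge0$ be the eigenvalues of $\Gamma^{-1/2}\Gamma_1\Gamma^{-1/2}$. Since $\|\Gamma^{-1}\|\le1/\inf f\le C$,
$${\cal K}=\tfrac12\sum(\lambda_i-\log(1+\lambda_i))\le\min\Big\{\sum\lambda_i^2,\ \sum\lambda_i\Big\}\le C\min\{nt,\ nb/L\}\le C\Phi_S(t).$$
The theorem is proved.

For Remark 1 use the same $g$ with $t=2Kt_n$. The added polynomial has squared norm $O(t)$ and degree $O(L)$, and $tL^{2\beta}\le C\delta^{2\beta}$. So $g\in{\cal F}(R)$ for small $\delta$ and large $n$. Markov's inequality gives $\PP_g(\|\tilde f_n-g\|^2\le t)\ge1/2$, and the rest is unchanged. $\Box$

\medskip
For Theorem 4 we need a sharp description of the noise in problem D. The next lemma says that its energy can be large only through crowded places in the sample.

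\head{Lemma 6.} {\it In problem D let $f\le H$, and let $\lambda,\theta\in(0,1)$. There is $L_0=L_0(H,\lambda,\theta)$ with the following property. Let $N\le M$ and $L=\log(N/\sqrt n)\ge L_0$, and let ${\cal J}$ be a set of $N$ consecutive indices. Then with probability at least $1-\exp(-(\lambda-\theta)\sqrt nL)$,}
$$1-\theta\le\frac nN\sum_{j\in{\cal J}}\eta_j^2\le1+\lambda^2+\theta .$$

{\bf Proof.} The symbol $o(\cdot)$ refers to $L\to\infty$; note that $n\ge e^{2L}$. Call an event {\it negligible} if its probability is at most $e^{-\sqrt nL}$ for large $L$. Fix a small $\kappa>0$ and put $b=6\kappa\sqrt nN$.

The kernel $k(x,y)=\sum_{j\in{\cal J}}\varphi_j(x)\varphi_j(y)$ is nonnegative definite. With $d$ the distance on the circle,
$$|k(x,x)-N|\le2,\qquad|k(x,y)|\le\min(N+2,\ C/d(x,y)),\qquad\int k(x,y)^2dy\le N+2 .$$
Put
$$S_i(x)=\sum_{l\le i}\big(k(\xi_l,x)-\EE k(\xi_l,x)\big),\qquad z_i=S_{i-1}(\xi_i),$$
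and let $\EE_{i-1}$ denote expectation given $\xi_1,\dots,\xi_{i-1}$. Expanding the square,
\begin{equation}\label{mart}
n^2\sum_{j\in{\cal J}}\eta_j^2=\|S_n\|^2=nN(1+o(1))+2\sum_i(z_i-\EE_{i-1}z_i).
\end{equation}

{\it Step 1: a crude bound.} Apply Lemma 2 to the coefficient vector of $S_i/n$, with $p=2\sqrt nL$. Inequality (b) with $\ell=L/2$ gives $\sigma_p^2\le CN/n$. The diagonal term is at most $CN/n$ for all samples. By Markov's inequality and a union over $i$, outside a negligible event
$$\max_i\|S_i\|^2\le CnN,\qquad\mbox{hence}\qquad\sum_i\EE_{i-1}z_i^2\le Cn^2N .$$

{\it Step 2: the small increments.} Let $z_i^*=z_i{\bf1}(|z_i|\le b)$. Apply (c) to the differences $z_i^*-\EE_{i-1}z_i^*$, which are bounded by $2b$, with $x=\sqrt\kappa\,nN$ and $v=Cn^2N$. The resulting bound is $2(C_\kappa e^{-L})^{\sqrt n/(12\sqrt\kappa)}$, which is negligible for small $\kappa$. Moreover, on the event of Step 1,
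$$\sum_i|\EE_{i-1}(z_i-z_i^*)|\le Cn^2N/b=o(nN).$$
So outside negligible events
\begin{equation}\label{big}
\|S_n\|^2=nN\big(1+O(\sqrt\kappa)+o(1)\big)+2\sum_i(z_i-z_i^*).
\end{equation}

{\it Step 3: distant points.} Divide the circle into $m=[N/L^2]$ equal cells. Let $I(x)$ be the union of the cell of $x$ and its two neighbours. For $y\notin I(x)$ we have $|k(y,x)|\le CN/L^2$.

Given $\xi_i=x$, the centered sum of $k(\xi_l,x){\bf1}(\xi_l\notin I(x))$ over $l<i$ has variance at most $CnN$. By (c) it exceeds $\kappa\sqrt nN$ in absolute value with probability at most $2\exp(-c_\kappa\min(N,\sqrt nL^2))$. This is negligible even after a union over $i$. The expectation of the corresponding sum over $\xi_l\in I(x)$ is $O(nL^2)=o(\sqrt nN)$. So outside a negligible event, for all $i$,
\begin{equation}\label{near}
\Big|z_i-\sum_{l<i,\ \xi_l\in I(\xi_i)}k(\xi_l,\xi_i)\Big|\le2\kappa\sqrt nN .
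\end{equation}

{\it Step 4: crowded cells.} Call a cell crowded if it contains more than $\kappa\sqrt n$ sample points. Let $J$ be the set of those $i$ for which $I(\xi_i)$ contains a crowded cell, and let $r=\lceil1/\kappa\rceil$.

Suppose $|J|\ge\lambda\sqrt n$. Then some union of at most $r$ triples of adjacent cells contains at least $\lambda\sqrt n$ points. Indeed, take the triples around all crowded cells, or around any $r$ of them if there are more. The expected number of points in a fixed union of this kind is at most $C_\kappa\sqrt nL^2e^{-L}$. By the binomial bound in (c),
$$\PP(|J|\ge\lambda\sqrt n)\le n^r(C_{\kappa,\lambda}L^2e^{-L})^{\lambda\sqrt n}=\exp\big(-(\lambda-o(1))\sqrt nL\big).$$

{\it Step 5: the large increments.} Assume (\ref{near}) and $|J|<\lambda\sqrt n$. If $i\notin J$, then $I(\xi_i)$ contains at most $3\kappa\sqrt n$ points. Hence $|z_i|\le b$ and $z_i=z_i^*$.

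Let $i\in J$. Points with indices outside $J$ lie in cells that are not crowded, so at most $3\kappa\sqrt n$ of them belong to $I(\xi_i)$. Points with indices in $J$ that lie outside $I(\xi_i)$ contribute at most $C\sqrt nN/L^2\le b$ to a sum of values $k(\xi_l,\xi_i)$. Therefore
$$z_i-z_i^*=\sum_{l<i,\ l\in J}k(\xi_l,\xi_i)+O(b).$$
Summing over $i\in J$,
$$2\sum_i(z_i-z_i^*)=\sum_{i,l\in J}k(\xi_l,\xi_i)+nN\big(O(\kappa)+o(1)\big).$$
The double sum lies between $0$ and $\lambda^2n(N+2)$. Insert this in (\ref{big}), and choose first $\kappa$ small and then $L_0$ large. $\Box$

\head{Proof of Theorem 4.} Since $\omega\le\sqrt2\,\|g\|/\sqrt{nA(n;g)}$ for every density $g$, Theorem 2 shows that $\hat f$ is efficient. Write $t=t_n$ and $\Lambda_n=\sqrt n\log(t\sqrt n)$.

{\it The upper bound.} Fix $\lambda<1$ and $\theta$ with $0<3\theta<1-\lambda^2$. Put $N_1=\lceil nt/10\rceil$, so that $N^0=o(N_1)$. Apply Lemma 6 to all blocks $\{1,\dots,N\}$ with $N_1\le N\le M$, and to the block $\{M+1,\dots,2M\}$. All the conclusions hold outside an event of probability at most $\exp(-(\lambda-\theta-o(1))\Lambda_n)$. Assume that they hold.

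As $\rho(M)\to0$, we have $1-\theta-o(1)\le n\tau(M)/M\le2$. For $N\ge N_1$ the criterion in (\ref{est}) exceeds its value at $N^0$ by at least
$$2(N-N^0)\frac{\tau(M)}M-\big(\sqrt A+\sqrt{V(N)}\big)^2\ge\frac Nn\big(1-\lambda^2-3\theta-o(1)\big)>0 .$$
So $N(n)<N_1$, and $V(N(n))\le V(N_1)\le t/5+o(t)$.

If $N(n)\ge N^0$, then $\rho(N(n))\le A=o(t)$. Otherwise the definition of $N(n)$ gives
$$\sum_{N(n)<j\le N^0}\hat c_j^2\le2N^0\tau(M)/M=o(t),$$
and hence $\rho(N(n))\le A+(o(\sqrt t)+\sqrt{V(N_1)})^2\le t/5+o(t)$. In both cases $\|\hat f-f\|^2<t$ for large $n$. Now let $\lambda\to1$ and $\theta\to0$.

{\it The lower bound.} Fix $\lambda>1$ and a large constant $T$. Put
$$w=\lambda/\sqrt n,\qquad h=w^2/(Tt),\qquad\psi=h^{-1}{\bf1}_{[0,h]},\qquad g=(1-w)f+w\psi .$$
Then $h\to0$, $nh\to\infty$, $nh=o(\sqrt n)$, $w/h=Tt\sqrt n/\lambda\to\infty$, and $\|g-f\|^2\sim\|w\psi\|^2=Tt$.

The $l$-th complex Fourier coefficient of $w\psi$ has modulus $w|\sin\pi lh|/(\pi|l|h)$, and $w$ for $l=0$. So for some $\delta=\delta(\lambda)\in(0,1)$ its squared modulus is at least $(1+\lambda^2)/(2n)$ whenever $|l|\le\delta/h$. The number $N=2[\delta/h]+1\sim2\delta Tnt/\lambda^2$ lies between $N^0$ and $M$ for large $n$. Therefore
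$$A(n;g)\le Tt-\frac{N(1+\lambda^2)}{2n}+\frac Nn+o(t)=Tt(1-\chi+o(1)),$$
where $\chi=\delta(1-\lambda^{-2})>0$ does not depend on $T$.

For $N\le w/(4h)$ we have $|\Pi_Ng|\le2N\le w/(2h)$, while $g\ge w/h$ on $[0,h]$. So $\rho(g,N)\ge Tt/4$ for these $N$, and it follows that $nA(n;g)\to\infty$.

Let $\tilde f_n$ be efficient. With $\PP_g$-probability tending to one, $\|\tilde f_n-g\|^2\le Tt(1-\chi/2)$. If $T$ is large enough, this implies $\|\tilde f_n-f\|^2>t$ for large $n$. Also with $\PP_g$-probability tending to one, at most $\lambda^2\sqrt n$ points fall in $[0,h]$. In that case
$$\prod_i\frac{g(\xi_i)}{f(\xi_i)}\le\Big(1+\frac w{h\inf f}\Big)^{\lambda^2\sqrt n}=\exp\big((\lambda^2+o(1))\Lambda_n\big).$$
Hence $\PP_f(\|\tilde f_n-f\|^2>t)\ge\exp(-(\lambda^2+o(1))\Lambda_n)$. Let $\lambda\to1$. $\Box$

\section{Adaptive confidence intervals.}

The event (\ref{good}) also yields a confidence ball whose radius is nearly the actual error. Condition (\ref{gam}) is a polished tail condition in the sense of Szab\'o, van der Vaart and van Zanten (2015). In the Gaussian sequence model, Nickl and Szab\'o (2016) and Belitser (2017) obtain adaptive balls under weaker conditions of this type, and we claim no optimality for (\ref{gam}). What we add is an exponential bound on the non-coverage probability, for one formula in all three problems.

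We estimate the error without bias on a longer block, an idea used by Robins and van der Vaart (2006) among others. Fix an integer $\ell\ge1$, and put $N'=\min(2^\ell N(n),M)$ and
$$\hat R=\sum_{N(n)<j\le N'}\hat c_j^2+(2N(n)-N')\,\frac{\tau(M)}M .$$

\head{Theorem c.i.} {\it Assume the conditions of Theorem 1, including (\ref{gam}), with constants now depending also on $\ell$. Then with probability at least $1-C\exp\{-c\,\Phi(A(n)/\Delta)\}$,}
$$(1-\gamma^\ell-\varepsilon)\,\|\hat f-f\|^2\le\hat R\le(1+\varepsilon)\,\|\hat f-f\|^2 .$$

{\bf Proof.} Let $\Delta=1$, and work on the event (\ref{good}) with $t=A$. By (\ref{fin}), $A(n,N(n))\le2A$. So for small $a_0$ we have $N'=2^\ell N(n)$ and $A(n,N')\le2^{\ell+1}A$. Then (\ref{exp}), (\ref{lev}) and (\ref{fin}) give
$$\hat R=A(n,N(n))-\rho(N')+O(2^\ell\kappa A)=\|\hat f-f\|^2-\rho(N')+O(2^\ell\kappa A).$$
Finally $\rho(N')\le\gamma^\ell\rho(N(n))\le\gamma^\ell\|\hat f-f\|^2$, and $A\le2\|\hat f-f\|^2$ by (\ref{fin}). Take $\kappa$ small. $\Box$

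\medskip
In particular, if $\gamma^\ell\le\varepsilon<1/2$, the ball $\{g:\|g-\hat f\|^2\le\hat R/(1-2\varepsilon)\}$ contains $f$ with the stated probability. On the same event its squared radius exceeds the actual squared error by a factor of at most $(1+\varepsilon)/(1-2\varepsilon)$. Only an upper bound for $\gamma$ is used, and condition $(v)$ of [OS] is not needed.

\bigskip
\noindent{\bf References}
\medskip

{\parindent=0pt\parskip=4pt

Baraud Y. Model selection for regression on a fixed design. {\it Probab. Theory Related Fields,} 2000, v. 117, 467--493.

Baraud Y. A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression. {\it Bernoulli,} 2010, v. 16, 1064--1085.

Bauer F., Rei\ss\ M. Regularization independent of the noise level: an analysis of quasi-optimality. {\it Inverse Problems,} 2008, v. 24, 055009.

Belitser E. On coverage and local radial rates of credible sets. {\it Ann. Statist.,} 2017, v. 45, 1124--1151.

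Bellec P.C. Optimal exponential bounds for aggregation of density estimators. {\it Bernoulli,} 2017, v. 23, 219--248.

Birg\'e L. Model selection for density estimation with $L_2$-loss. {\it Probab. Theory Related Fields,} 2014, v. 158, 533--574.

Birg\'e L., Massart P. From model selection to adaptive estimation. In: {\it Festschrift for Lucien Le Cam.} Springer, 1997, 55--87.

Birg\'e L., Massart P. Gaussian model selection. {\it J. Eur. Math. Soc.,} 2001, v. 3, 203--268.

Boucheron S., Lugosi G., Massart P. {\it Concentration Inequalities.} Oxford University Press, 2013.

Chatterjee S., Harel M. Localization in random geometric graphs with too many edges. {\it Ann. Probab.,} 2020, v. 48, 574--621.

Comte F. Adaptive estimation of the spectrum of a stationary Gaussian sequence. {\it Bernoulli,} 2001, v. 7, 267--298.

Devroye L., Lerasle M., Lugosi G., Oliveira R.I. Sub-Gaussian mean estimators. {\it Ann. Statist.,} 2016, v. 44, 2695--2725.

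Freedman D.A. On tail probabilities for martingales. {\it Ann. Probab.,} 1975, v. 3, 100--118.

Gluskin E.D., Kwapie\'n S. Tail and moment estimates for sums of independent random variables with logarithmically concave tails. {\it Studia Math.,} 1995, v. 114, 303--309.

Hitczenko P., Montgomery-Smith S.J., Oleszkiewicz K. Moment inequalities for sums of certain independent symmetric random variables. {\it Studia Math.,} 1997, v. 123, 15--42.

Kuchibhotla A.K., Chakrabortty A. Moving beyond sub-Gaussianity in high-dimensional statistics. {\it Information and Inference,} 2022, v. 11, 1389--1456.

Lerasle M. Optimal model selection in density estimation. {\it Ann. Inst. H. Poincar\'e Probab. Statist.,} 2012, v. 48, 884--908.

Ma T., Verchand K.A., Samworth R.J. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

Mallows C.L. Some comments on $C_p$. {\it Technometrics,} 1973, v. 15, 661--675.

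Nickl R., Szab\'o B. A sharp adaptive confidence ball for self-similar functions. {\it Stochastic Process. Appl.,} 2016, v. 126, 3913--3934.

Ostrovsky E., Sirota L. Universal adaptive estimations and confidence intervals in the nonparametric statistics. arXiv preprint, June 2004.

Polyak B.T., Tsybakov A.B. Asymptotic optimality of the $C_p$-test for the orthogonal series estimation of regression. {\it Theory Probab. Appl.,} 1990, v. 35, 293--306.

Robins J., van der Vaart A. Adaptive nonparametric confidence sets. {\it Ann. Statist.,} 2006, v. 34, 229--253.

Rudelson M., Vershynin R. Hanson--Wright inequality and sub-Gaussian concentration. {\it Electron. Commun. Probab.,} 2013, v. 18, no. 82.

Szab\'o B., van der Vaart A., van Zanten H. Frequentist coverage of adaptive nonparametric Bayesian credible sets. {\it Ann. Statist.,} 2015, v. 43, 1391--1428.

}

\end{document}
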